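# One Event per Variable: The Cox Phase Transition under Strong Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Cox regression with Gaussian covariates and a fixed signal strength $\kappa$, the maximum partial likelihood estimator (MPLE) ceases to exist when $p/n$ crosses a boundary. We ask what becomes of this boundary when $\kappa$ grows, and we determine the critical number of covariates, with constants, throughout the range $1\ll\kappa\ll n^2$. With censoring, the critical dimension first approaches the number of events from above, at the rate $n\kappa^{-2/3}$. It falls below the number of events when $\kappa$ passes an explicit multiple of $n^{3/5}$. Without censoring, it equals $n-(1+o_P(1))(\log n+c_1\kappa)$ for every $\kappa=o(n)$, where $c_1\approx4.82$ comes from the maximum of Brownian motion with parabolic drift. A second phase transition curve appears when $\kappa$ is proportional to $n$. The proofs use a level-by-level analysis of isotonic regression on the order induced by the risk sets.

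**Keywords:** Cox Regression, Cube-root Asymptotics, Events per Variable, Isotonic Regression, Monotone Likelihood.

## 1 Introduction

### 1.1 Background

The Cox partial likelihood has no finite maximizer if some linear score ranks every failing subject above all others still at risk. This is known as monotone likelihood. It becomes more likely as the number of covariates $p$ increases, and also as the signal strength $\kappa=\operatorname{var}(\mathbf X_i^\top\boldsymbol\beta^*)^{1/2}$ increases.

Applied work often judges the size of a Cox model by the number of events per variable (Peduzzi et al., 1995), which ignores $\kappa$. Ye, Zhang and Zhou (2022) gave a criterion that accounts for it. For Gaussian covariates, fixed $\kappa$ and $p/n\to\delta$, they compare $\delta$ with the limiting value $h(\lambda_0,\kappa,P_{\mathcal C})$ of a random quadratic program, which they evaluate numerically.

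### 1.2 Motivation

In logistic regression the corresponding boundary tends to zero as the signal grows. Survival data are much harder to separate, since the score must also put all the failures in the correct order. This suggests two questions.

(A) Where does the Cox boundary go as the signal grows? In particular, is one event per variable always enough for the MPLE to exist?

(B) If no observation is censored, how many covariates does a signal of strength $\kappa$ cost?

### 1.3 Prior works and our contribution

Sharp existence thresholds at a fixed signal strength are known for logistic regression (Candès and Sur, 2020), other binary models (Tang and Ye, 2020) and single-index M-estimators (Koriyama and Bellec, 2025). The statistical physics analyses of Cox regression also fix the signal (Coolen et al., 2017; Massa et al., 2024). For logistic regression with a large signal, Chardon et al. (2024) show that the required sample size is of order $\kappa p$.

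The uncensored case with $\kappa=0$ is classical. Its threshold $n-\log n$ follows from the count of linearly inducible orderings in Cover (1967); see also Kabluchko et al. (2017). The first dimension at which an estimate ceases to exist has recently been studied for Bradley–Terry regression by Zhang (2026).

To our knowledge, sharp thresholds for the Cox model with a growing signal have not been obtained. Let $p^*$ be the critical dimension and $D$ the number of events. For a fixed baseline hazard and censoring distribution, we prove the following. Decimal constants are rounded.

| Signal strength | Critical dimension |
|---|---|
| $1\ll\kappa\ll n^{3/5}$ | $p^*-D\sim0.256\,n\kappa^{-2/3}$ |
| $\kappa\sim0.186\,n^{3/5}$ | $p^*-D$ changes sign |
| $n^{3/5}\ll\kappa\ll n$ | $D-p^*\sim2.41\,\kappa$ |
| $\kappa\sim\gamma n$ | $p^*\sim nH(\gamma)$ for a new curve $H$ |
| $n\ll\kappa\ll n^2$ | $p^*\sim c_2n^2/\kappa$ with $c_2$ explicit |

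This answers (A). The answer to (B) is about $4.82$ covariates per unit of signal, in addition to Cover's $\log n$.

### 1.4 Technical tools

We start from the quadratic program of Ye, Zhang and Zhou (2022). The kinematic bound of Amelunxen et al. (2014) transfers its value to $p^*$ with the precision we need.

We analyze the program through its level sets, a standard device in isotonic regression (Barlow et al., 1972; Groeneboom, 1985). Each level gives the maximum of a random walk with a curved drift. The resulting cube-root behavior is familiar from the degrees of freedom and risk of isotonic regression (Meyer and Woodroofe, 2000; Zhang, 2002). Here the steepness of the monotone trend is itself being optimized. It trades off against the randomness of the failure times and against a thin layer of censored subjects, and this produces the exponent $3/5$.

Section 2 gives the setup. Section 3 treats $\kappa=o(n)$, Section 4 treats larger signals, and Section 5 concludes. All proofs are in the supplementary material.

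## 2 Preliminaries

### 2.1 Basic setup

Let $(\mathbf X_i,T_i)$, $1\le i\le n$, be i.i.d., with $\mathbf X_i\sim N(0,\boldsymbol\Sigma)$ for a nonsingular $\boldsymbol\Sigma$ and with hazard
$$\lambda(t\mid\mathbf X_i)=\lambda_0(t)\exp(\mathbf X_i^\top\boldsymbol\beta^*-\kappa z).$$
The function $\lambda_0>0$ is fixed, and its integral $\Lambda_0(t)$ is finite and tends to infinity. The signal strength $\kappa$ may depend on $n$. The fixed number $z$ sets the event rate, and $z=0$ is the usual model with a fixed baseline hazard. We observe $\mathbf X_i$, $Y_i=T_i\wedge C_i$ and $\Delta_i=\mathbf 1\{T_i\le C_i\}$, under one of two assumptions.

* **A1 (censored).** The $C_i$ are i.i.d. from a fixed distribution, independent of the $(\mathbf X_i,T_i)$, and $\mathbb E|\log\Lambda_0(C_i)|^5<\infty$. Moreover $\kappa\to\infty$.
* **A2 (uncensored).** All $\Delta_i=1$. The offset is then irrelevant, and we put $z=-\infty$ in the formulas below.

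Write $\phi$ for the standard normal density, $Z$ for a standard normal variable, and $\rho=\int_z^\infty\phi$. The number of events $D=\sum_i\Delta_i$ satisfies $D/n\to^p\rho$.

### 2.2 The critical dimension

Write $i\prec j$ if $i\ne j$, $\Delta_j=1$ and $Y_i\ge Y_j$. Almost surely this is a partial order. Define
$$\mathcal M=\{\mathbf m\in\mathbb R^n:m_i\le m_j\text{ whenever }i\prec j\}.$$
The MPLE exists, as a unique maximizer, if and only if no nonzero $\mathbf b$ has $(\mathbf X_i^\top\mathbf b)_{i\le n}\in\mathcal M$ (Jacobsen, 1989).

After a linear change of coordinates, the first column of the design is $\mathbf q\sim N(0,\mathbf I_n)$, with $\mathbf X_i^\top\boldsymbol\beta^*=\kappa q_i$. The other columns are standard normal and independent of $\mathbf q$ and the responses. Add such columns one at a time, and let $p^*$ be the first dimension at which the MPLE does not exist. Then
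$$P(\text{the MPLE with }p\text{ covariates exists})=P(p^*>p).$$

For an independent $\mathbf h\sim N(0,\mathbf I_n)$, put
$$R(t)=\min_{\mathbf m\in\mathcal M}\|\mathbf h+t\mathbf q-\mathbf m\|^2,\qquad R^*=\min_{t\in\mathbb R}R(t).$$
Up to a sign convention, the boundary of Ye, Zhang and Zhou (2022) is the limit of $R^*/n$ at fixed $\kappa$.

## 3 Existence of the MPLE when $\kappa=o(n)$

### 3.1 Censored data

Let $B$ be a two-sided standard Brownian motion and let $m_0=\mathbb E\max_v\{B(v)-v^2/2\}$. Its value is $0.99619\ldots$ (Janson et al., 2010). Define
$$a=\phi(z)\int_0^\infty\min\{\ell^2,\mathbb E(Z-\ell)_+^2\}\,d\ell,\qquad b=\frac{\pi^2\rho}{6},\qquad c=2m_0\int_z^\infty\phi(x)^{1/3}dx,$$
and
$$c_0=3\Big(\frac{a^2b}{4}\Big)^{1/3},\qquad c_1=\frac{2}{\sqrt b}\Big(\frac c3\Big)^{3/2},\qquad\gamma_0=\Big(\frac{9b}{5c}\Big)^{1/2}\Big(\frac{9a}{4c}\Big)^{2/5}.$$

**Theorem 3.1.** *Under A1, if $\kappa=o(n)$, then*
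$$p^*=D+\min_{t>0}\Big\{\frac{an}{t}+\frac{bnt^2}{\kappa^2}-c\,(nt^2)^{1/3}\Big\}+o_P\big(n\kappa^{-2/3}+\kappa\big).$$

**Corollary 3.2.** *Assume A1.*

1. *If $\kappa=o(n^{3/5})$, then $(p^*-D)/(n\kappa^{-2/3})\to^pc_0$.*
2. *If $n^{3/5}\ll\kappa\ll n$, then $(D-p^*)/\kappa\to^pc_1$.*
3. *If $\limsup\kappa/n^{3/5}<\gamma_0$, then $P(p^*>D)\to1$. If $\liminf\kappa/n^{3/5}>\gamma_0$, then $P(p^*<D)\to1$.*

*Moreover, if $h(\kappa)$ is a limit in probability of $R^*/n$ at fixed $\kappa$, then $h(\kappa)=\rho+(c_0+o(1))\kappa^{-2/3}$ as $\kappa\to\infty$.*

Thus the fixed-signal curve stays above the event rate for all large $\kappa$, although the actual threshold crosses it at $\kappa\sim\gamma_0n^{3/5}$. None of the constants depends on $\lambda_0$ or on the censoring distribution.

**Remark 3.1.** The variable $t$ is the weight that a separating score puts on the true predictor. The term $an/t$ comes from censored subjects whose risk is close to that of the last failures. The term $bnt^2/\kappa^2$ comes from the errors that the true predictor makes in ordering the failures. The negative term is the amount of noise that a monotone fit can absorb.

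**Remark 3.2.** For $z=0$ we have $a\approx0.0551$, $b\approx0.822$ and $c\approx3.184$, which give the constants in Section 1.3. At $n=500$ the expression $\gamma_0n^{3/5}$ is only about $7.7$. This is an evaluation of the limit formula, and we make no claim about its accuracy at that sample size.

### 3.2 Uncensored data

**Theorem 3.3.** *Under A2, for every sequence $0\le\kappa=o(n)$,*
$$\frac{n-p^*}{\log n+c_1\kappa}\to^p1.$$
*In this case $c=2\sqrt3\,(2\pi)^{1/3}m_0$ and $c_1\approx4.82$.*

In particular, Cover's threshold persists as long as $\kappa=o(\log n)$.

## 4 A Second Phase Transition Curve

### 4.1 Signals proportional to the sample size

Take a Poisson process $(V_i)$ of rate $\nu$ on $[0,K]$. Give its points independent standard normal marks $h_i$ and standard Gumbel marks $G_i$. Let $Q_K(\nu,s)$ be the expected residual sum of squares when $h_i+s(V_i-G_i)$ is fitted by a nondecreasing function of $V_i$.

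Dropping constraints shows that $Q_K$ is superadditive in $K$, and fitting $sV_i$ gives $Q_K\le K\nu(1+s^2\mathbb EG_1^2)$. We may therefore define
$$r(\nu,s)=\lim_{K\to\infty}\frac{Q_K(\nu,s)}K,\qquad H(\gamma)=\inf_{s>0}\ \gamma\int_z^\infty r\Big(\frac{\phi(x)}\gamma,s\Big)dx.$$

**Theorem 4.1.** *Under A1 or A2, if $\kappa/n\to\gamma\in(0,\infty)$, then $p^*/n\to^pH(\gamma)$. Hence, when $p/n\to\delta$, the probability that the MPLE exists tends to one for $\delta<H(\gamma)$ and to zero for $\delta>H(\gamma)$.*

### 4.2 Larger signals

Let $\zeta$ be a standard logistic variable independent of $Z$, and put
$$c_2=\Big(\int_z^\infty\phi^2\Big)\min_{s>0}\frac{\mathbb E|\sqrt2Z+s\zeta|^3}{12s}.$$

**Theorem 4.2.** *Under A1 or A2, if $n\ll\kappa\ll n^2$, then $\kappa p^*/n^2\to^pc_2$. If $n^2=O(\kappa)$, then $p^*=O_P(1)$.*

The curve $H$ joins the two neighboring regimes.

**Corollary 4.3.** *The function $H$ is continuous and nonincreasing, with $0<H<\rho$. It satisfies $\rho-H(\gamma)\sim c_1\gamma$ as $\gamma\to0$, and $H(\gamma)\sim c_2/\gamma$ as $\gamma\to\infty$.*

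## 5 Conclusion

Under a strong signal, the number of events is the right first-order measure of how many covariates a Cox model can carry, and it remains so for all $\kappa=o(n)$. The correction to this count is explicit and changes sign at $\kappa\sim\gamma_0n^{3/5}$.

These results concern existence only. The accuracy of the MPLE just below the critical dimension is not addressed here. It would also be of interest to find the constants for non-Gaussian covariates, and for censoring distributions whose spread grows with $\kappa$.

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3.

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions.* Wiley.

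Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Coolen, A. C. C., Barrett, J. E., Paga, P. and Perez-Vicente, C. J. (2017). Replica analysis of overfitting in regression models for time-to-event data. *J. Phys. A* 50.

Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM J. Appl. Math.* 15.

Groeneboom, P. (1985). Estimating a monotone density. *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II.

Jacobsen, M. (1989). Existence and unicity of MLEs in discrete exponential family distributions. *Scand. J. Statist.* 16.

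Janson, S., Louchard, G. and Martin-Löf, A. (2010). The maximum of Brownian motion with parabolic drift. *Electron. J. Probab.* 15.

Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom. Funct. Anal.* 27.

Koriyama, T. and Bellec, P. C. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. arXiv:2501.03163.

Massa, E., Mozeika, A. and Coolen, A. C. C. (2024). Replica analysis of overfitting in regression models for time to event data: the impact of censoring. *J. Phys. A* 57.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.

Peduzzi, P., Concato, J., Feinstein, A. R. and Holford, T. R. (1995). Importance of events per independent variable in proportional hazards regression analysis II. *J. Clin. Epidemiol.* 48.

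Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82.

Tang, W. and Ye, Y. (2020). The existence of maximum likelihood estimate in high-dimensional binary response generalized linear models. *Electron. J. Statist.* 14.

Ye, H., Zhang, X. and Zhou, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* 30.

Zhang, Y. (2026). Interpolation and separability thresholds of Bradley–Terry regression on comparison graphs. arXiv:2612.03258.

# Supplementary Material

Throughout, A1 or A2 holds, "w.h.p." means with probability tending to one, and $\lesssim$ hides constants that do not depend on $n$. When proving convergence in probability we pass to subsequences freely.

## S1 Useful results from convex analysis

**Lemma S1.** *We have*
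$$p^*=R^*+O_P\big(1+\sqrt{R^*}\big),\qquad n-p^*=\|\mathbf h\|^2-R^*+O_P\big(1+\sqrt{\|\mathbf h\|^2-R^*}\big).$$

*Proof.* We use Theorems 6.1 and 7.1 of Amelunxen et al. (2014). Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone, and put $d=\mathbb E\|\Pi_{\mathcal K}\mathbf h\|^2$ and $\omega^2=\min(d,n-d)$. If $k\ge d+x$, a uniformly random subspace of codimension $k$ meets $\mathcal K\setminus\{0\}$ with probability at most $4\exp\{-x^2/(8\omega^2+8x)\}$. If $k\le d-x$, it misses this set with at most the same probability.

Condition on $\mathbf q$ and the responses, and take $\mathcal K=\mathbb R\mathbf q+\mathcal M$. If $\mathbf q$ or $-\mathbf q$ belongs to $\mathcal M$, it is almost surely an interior point. Then $p^*=1$ and $R^*=0$, and both claims hold.

Otherwise, $p^*\le p$ exactly when a nontrivial combination of the other $p-1$ columns lies in $\mathcal K$. Hence $p^*=n-d+O_P(1+\omega)$. The variables $\|\mathbf h\|^2-R^*$ and $R^*$ are the squared norms of the projections of $\mathbf h$ onto $\mathcal K$ and its polar. Their means are $d$ and $n-d$. By the Gaussian Poincaré inequality, each has variance at most four times its mean. ∎

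For a partial order $\prec$ on a finite set, let $R_\prec(\mathbf y)$ be the squared distance from $\mathbf y$ to $\{\mathbf m:m_i\le m_j\text{ for }i\prec j\}$. A set $A$ is *upper* if $i\in A$ and $i\prec j$ imply $j\in A$. Put
$$J_\ell(A)=\sum_{i\in A}(\ell-y_i)_++\sum_{i\notin A}(y_i-\ell)_+,\qquad J_\ell=\min_{A\text{ upper}}J_\ell(A).$$
Integrating one coordinate at a time gives, for every $\mathbf m$,
$$\|\mathbf y-\mathbf m\|^2=2\int J_\ell(\{i:m_i>\ell\})\,d\ell.\tag{S1}$$

**Lemma S2.** *We have $R_\prec(\mathbf y)=2\int J_\ell\,d\ell$. If $\prec'$ is a partial order contained in $\prec$, then*
$$0\le R_\prec(\mathbf y)-R_{\prec'}(\mathbf y)\le\frac12\sum_{i\prec j,\ i\not\prec'j}(y_i-y_j)_+^2.\tag{S2}$$

*Proof.* Let $\widehat{\mathbf m}$ be the projection of $\mathbf y$ and let $A_\ell=\{i:\widehat m_i>\ell\}$. For an upper set $A$ and $\epsilon>0$, the vector $\widehat{\mathbf m}+\epsilon\mathbf 1_A$ is feasible. Thus $\sum_A(y_i-\widehat m_i)\le0$. Equality holds for $A_\ell$, since small negative $\epsilon$ is then also allowed. Therefore
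$$\sum_A(y_i-\ell)\le\sum_A(\widehat m_i-\ell)\le\sum_{A_\ell}(\widehat m_i-\ell)=\sum_{A_\ell}(y_i-\ell).$$
So $A_\ell$ minimizes $J_\ell(A)$, and (S1) gives the first claim.

Call a pair $i\prec j$ a violation if $y_i>\ell>y_j$, and give index $i$ the weight $|y_i-\ell|$. For upper $A$, the indices charged by $J_\ell(A)$ meet every violation. Conversely, suppose that $S$ meets every violation. The upper set generated by $\{i\notin S:y_i>\ell\}$ then charges only members of $S$. Hence $J_\ell$ is the least weight of a set meeting every violation.

Adding one pair raises this least weight by at most $\min\{(y_i-\ell)_+,(\ell-y_j)_+\}$. The integral of this quantity is $(y_i-y_j)_+^2/4$, which proves (S2). ∎

**Lemma S3.** *Let $F_n$ be random convex functions on $\mathbb R$. Suppose that $F_n(x)\to^pF(x)\in\mathbb R$ for each $x>0$, and that $F(x)\to\infty$ as $x\to\infty$. Then $\inf_{x\ge0}F_n\to^p\inf_{x>0}F$. If $F$ is strictly decreasing near zero, the same holds for $\inf_{\mathbb R}F_n$.*

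*Proof.* Pointwise convergence in probability of convex functions is uniform on compact subsets of $(0,\infty)$ (Andersen and Gill, 1982, Theorem II.1). Convexity excludes large $x$. If $F$ is strictly decreasing near zero, it also excludes all $x\le\epsilon$, for some $\epsilon>0$. Otherwise $F(0+)$ is finite. We then use $F_n(x)\ge F_n(\epsilon)-|F_n(2\epsilon)-F_n(\epsilon)|$ on $[0,\epsilon]$ and let $\epsilon\to0$. ∎

## S2 A latent representation

Write $V_i=\kappa q_i+G_i$, where $e^{-G_i}$ is the cumulative hazard of subject $i$ at $T_i$. Then $G_i$ is independent of $q_i$ and has the Gumbel density $f_G(g)=\exp(-g-e^{-g})$.

Under A1, put $U_i=-\log\Lambda_0(C_i)$ and $W_i=V_i-\kappa z=-\log\Lambda_0(T_i)$, so that $\Delta_i=\mathbf 1\{W_i\ge U_i\}$. The order has the following description.

* Among events, $i\prec j$ means $V_i<V_j$.
* A censored subject $i$ is minimal, and lies below an event $j$ exactly when $U_i\le W_j$.

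Let $\mathcal F$ be generated by all the $V_i$ and $U_i$. Define $\mu(v)=\mathbb E[q_i\mid V_i=v]$, $\mu_i=\mu(V_i)$ and $e_i=q_i-\mu_i$.

Call a random vector *admissible* if, given $\mathcal F$, its entries are independent and centered, with fourth moments bounded by a constant. For statements in probability it suffices that this holds on an $\mathcal F$-event of probability tending to one, since the vector can be set to zero elsewhere.

**Lemma S4.**

1. *The function $\mu$ is nondecreasing, $P(|\mu_i|\ge x)\le2e^{-x^2/2}$, and $\mathbf e$ is admissible. If $\kappa\ge\log n$, then $\kappa\mathbf e$ is admissible w.h.p.*
2. *If $\kappa\to\infty$, then $\kappa^2n^{-1}\sum_i\Delta_ie_i^2\to^pb$. Moreover, the density $f_n$ of the measure $P(\mu_i\in\cdot\,,\Delta_i=1)$ is eventually uniformly bounded on each compact set. It converges to $\phi\mathbf 1_{(z,\infty)}$ locally uniformly away from $z$.*

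*Proof.* Since $f_G$ is log-concave, the conditional laws of $q_i$ have a monotone likelihood ratio in $v$. Hence $\mu$ is nondecreasing. Jensen's inequality gives $\mathbb Ee^{x\mu_i}\le e^{x^2/2}$, and with it the tail bound. The conditional density of $q_i$ is $\phi$ times a log-concave function. Its fourth central moment is therefore at most $3$ (Brascamp and Lieb, 1976, Theorem 5.1).

Next, $\kappa e_i=\mathbb E[G_i\mid V_i]-G_i$, and the density of $G_i$ given $V_i=v$ is proportional to
$$f_G(g)\exp\{vg/\kappa^2-g^2/(2\kappa^2)\}.$$
Its moments are uniformly bounded for $\kappa\ge1$ and $|v|\le\kappa^2/2$. When $\kappa\ge\log n$, this range contains every $V_i$ w.h.p. This proves (1).

As $\kappa\to\infty$ with $v=O(\kappa)$, the conditional variance of $G_i$ tends to $\pi^2/6$. Since $\mathbb E(\kappa e_i)^4\le16\mathbb EG_i^4$, the first claim of (2) follows from uniform integrability and Chebyshev's inequality.

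The map $x\mapsto\mu(\kappa x)$ converges locally uniformly to the identity. Its derivative is $1-\operatorname{var}(G_i\mid V_i=\kappa x)/\kappa^2$, which converges locally uniformly to one. Finally, the density of $V_i/\kappa$ on $\{\Delta_i=1\}$ is
$$\mathbb E\phi(x-G_i/\kappa)\,P\{U_i\le\kappa(x-z)\},$$
where the last factor is omitted under A2. A change of variables completes the proof. ∎

## S3 Analysis of the uncensored subjects

In this section vectors are indexed by the events, numbered $1,\dots,D$ in increasing order of $V_i$. Let $\mathcal M_0$ be the cone of nondecreasing vectors, and let $R_0(t)$ be the squared distance from $\mathbf h+t\mathbf q$ to $\mathcal M_0$. Thus $R_0\le R$, with equality under A2.

For $t\ge0$, the vector $\boldsymbol\theta=t\boldsymbol\mu$ lies in $\mathcal M_0$. Define
$$\Gamma(\boldsymbol\xi)=\max_{\mathbf m\in\mathcal M_0}\{2\langle\boldsymbol\xi,\mathbf m-\boldsymbol\theta\rangle-\|\mathbf m-\boldsymbol\theta\|^2\}.$$
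This function is nonnegative and convex, and
$$R_0(t)=\|\mathbf h+t\mathbf e\|^2-\Gamma(\mathbf h+t\mathbf e).\tag{S3}$$

Put $\mathbf y=\boldsymbol\theta+\boldsymbol\xi$, $k_\ell=\#\{i:\theta_i\le\ell\}$ and $S_k=\sum_{i\le k}\xi_i$. By (S1) and Lemma S2, $\Gamma(\boldsymbol\xi)=2\int M_\ell\,d\ell$, where
$$M_\ell=\max_{0\le k\le D}\sum_{i\le k}(\ell-y_i)-\sum_{i\le k_\ell}(\ell-y_i)=\max_{0\le k\le D}\Big\{S_{k_\ell}-S_k-\sum_{k\wedge k_\ell<i\le k\vee k_\ell}|\theta_i-\ell|\Big\}.\tag{S4}$$

Let $\boldsymbol\xi$ be admissible. Doob's inequality gives $\mathbb E[\max_{j\le N}|S_j|^4\mid\mathcal F]\lesssim N^2$. Splitting the indices into dyadic ranges, we obtain
$$\mathbb E\big[\max_{j\ge0}(S_j-j\epsilon)\mid\mathcal F\big]\lesssim\sum_{k\ge0}\min(2^{k/2},2^{-k}\epsilon^{-3})\lesssim\min(\epsilon^{-1},\epsilon^{-3}).$$
Denote the resulting bound by $\psi(\epsilon)$. For $\boldsymbol\xi=\mathbf h$, comparison with Brownian motion allows us also to take $\psi(\epsilon)\le1/(2\epsilon)$.

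Write $\overline M_\ell=\mathbb E[M_\ell\mid\mathcal F]$. In (S4), separate the indices with $|\theta_i-\ell|\le\epsilon$ from the others. This gives
$$\overline M_\ell\lesssim\#\{i:|\theta_i-\ell|\le\epsilon\}^{1/2}+\epsilon^{-1}.\tag{S5}$$
If the drift is used only on the side $k<k_\ell$, we get instead
$$\overline M_\ell\le O(1)\,\#\{i:\theta_i\ge\ell-\epsilon\}^{1/2}+\psi(\epsilon).\tag{S6}$$
The mirror image of (S6) also holds.

**Lemma S5.** *Let $t>0$ and suppose that $u=(nt^2)^{1/3}\to\infty$.*

1. *For admissible $\boldsymbol\xi$, $\mathbb E\Gamma(\boldsymbol\xi)\lesssim u+\log n$.*
2. *Suppose that $\kappa\to\infty$ and $t=o(n)$, or that $u=o(\log n)$. Then $\Gamma(\mathbf h)=cu+\log n+o_P(u+\log n)$.*
3. *Under A1, if $t\to\infty$, then $\int_{-\infty}^{tz+\ell_0}M_\ell\,d\ell=o_P(u)+O_P(\log n)$ for admissible $\boldsymbol\xi$ and fixed $\ell_0$.*

*Proof.* Write $\ell=tx$ and note that $t\sqrt n=u^{3/2}$. We consider three ranges of levels.

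**Intermediate levels.** Fix $K\ge0$ and let $I=\{x:K\le|x|\le u/4\}$. Apply (S5) with $\epsilon=t(1+x^2)/u$, and let $E_x$ be the event $|\mu(V)-x|\le(1+x^2)/u$ for a generic subject. Then
$$\int_I t\,\mathbb EM_{tx}\,dx\lesssim u^{3/2}\int_IP(E_x)^{1/2}dx+\frac u{1+K}.$$
For $x\in I$ and $u\ge4$, the event $E_x$ implies $1+x^2\lesssim1+\mu(V)^2$. Hence
$$\int_I(1+x^2)P(E_x)\,dx\lesssim u^{-1}\mathbb E\{1+\mu(V)^2\}^2\lesssim u^{-1}.$$
The Cauchy–Schwarz inequality now gives, with a constant independent of $K$,
$$\int_It\,\mathbb EM_{tx}\,dx\lesssim\frac u{\sqrt{1+K}}.\tag{S7}$$

**Distant levels.** Put $X_n=2\int_{|\ell|>tu/4}\overline M_\ell\,d\ell$. Apply (S6) and its mirror image with $\epsilon=(1-\eta)|\ell|$, for fixed $\eta\in(0,1)$. The counting terms contribute at most a constant times
$$u^{3/2}\int_{u/4}^\infty e^{-\eta^2x^2/4}dx=o(1)$$
to $\mathbb EX_n$. Since $tu/4\ge n^{-1/2}$ for large $n$,
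$$\mathbb EX_n\le4\int_{n^{-1/2}}^\infty\psi\{(1-\eta)\ell\}\,d\ell+o(1)\lesssim\log n.$$
Together with (S7) for $K=0$, this proves (1). For $\boldsymbol\xi=\mathbf h$, letting $\eta\to0$ gives $\mathbb EX_n\le(1+o(1))\log n$.

We need a matching lower bound only when $\boldsymbol\xi=\mathbf h$ and $u\le\log^2n$. In that case $\ell_1=n^{-1/2}\log^6n$ exceeds both $tu/4$ and $\max_i|\theta_i|$ w.h.p. For $|\ell|\ge\ell_1$ we then have $k_\ell\in\{0,D\}$ and $|\theta_i-\ell|\le|\ell|+\ell_1$. The Kac–Spitzer identity (Spitzer, 1956) states that, for fixed $D$,
$$\mathbb E\max_{0\le j\le D}(S_j-jv)=\sum_{j=1}^D\frac{\mathbb E(S_j-jv)_+}{j}.$$
Integrating over $v\ge2\ell_1$ shows that, w.h.p.,
$$X_n\ge2\sum_{j=1}^D\frac{\mathbb E(Z-2\ell_1\sqrt j)_+^2}{j}\ge(1-o(1))\log n.$$
Since $X_n\ge0$, the two bounds give $X_n/\log n\to^p1$. Thus, whatever the size of $u$, Gaussian noise satisfies
$$X_n=\log n+o_P(u+\log n).\tag{S8}$$

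**Central levels.** Assume $\kappa\to\infty$, and put $g_n(x)=(t/u)\overline M_{tx}$. By (S5) with $\epsilon=At/u$,
$$\{\mathbb Eg_n(x)^2\}^{1/2}\lesssim\Big(A\sup_{|v-x|\le A/u}f_n(v)\Big)^{1/2}+A^{-1}.$$
Taking $A=1$ shows that $g_n(x)$ is bounded in $L^2$, uniformly on compact sets. Taking $A$ large shows that $g_n(x)\to0$ in $L^2$ for $x<z$. These facts, (S7) and $\mathbb EX_n\lesssim\log n$ prove (3).

Now let $\boldsymbol\xi=\mathbf h$, $t=o(n)$ and $x>z$. Set $L=(n\phi(x)/t)^{2/3}$, so that $L\to\infty$ and $L/n\to0$. For fixed $v>0$, the number of $\theta_i$ within distance $vL^{-1/2}$ of $\ell$, on a given side, is binomial. By Lemma S4 its mean is $(v+o(1))L$.

It follows that the penalty in (S4) at $k=k_\ell+vL$, divided by $\sqrt L$, converges in probability to $v^2/2$, locally uniformly in $v$. The penalty is convex, so w.h.p. its rescaled version is everywhere at least $(|v|-2)/4$.

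Represent $(S_{k_\ell}-S_{k_\ell+j})/\sqrt L$ as $B(j/L)$, with $B$ independent of $\mathcal F$. The rescaled maximum is then dominated by the integrable variable $1+\sup_v\{B(v)-|v|/4\}$. Hence $\overline M_\ell/\sqrt L\to^pm_0$, which says that $g_n(x)\to^pm_0\phi(x)^{1/3}$. The $L^2$ bound allows integration over $|x|\le K$. Letting $K\to\infty$ in (S7) and using (S8), we obtain
$$\mathbb E[\Gamma(\mathbf h)\mid\mathcal F]=cu+\log n+o_P(u+\log n).$$
If $u=o(\log n)$, this follows directly from (S7) and (S8).

Finally, $\nabla\Gamma=2(\widehat{\mathbf m}-\boldsymbol\theta)$, where $\widehat{\mathbf m}$ is the maximizer. The projection inequality gives $\Gamma\ge\|\widehat{\mathbf m}-\boldsymbol\theta\|^2$. By the Gaussian Poincaré inequality, the conditional variance of $\Gamma(\mathbf h)$ is at most four times its conditional mean. This proves (2). ∎

**Lemma S6.** $\inf_{t\le0}R_0(t)\ge\sum_i\Delta_ih_i^2-(1+o_P(1))\log n$.

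*Proof.* Let $\Pi$ be the projection onto $\mathcal M_0$, let $\bar\mu$ be the average of the $\mu_i$ over events, and put $\widetilde{\mathbf q}=\mathbf q-\bar\mu\mathbf 1$. Adding a constant vector does not change the distance to $\mathcal M_0$, so
$$R_0(t)=\|\mathbf h+t\widetilde{\mathbf q}\|^2-\|\Pi(\mathbf h+t\widetilde{\mathbf q})\|^2.$$
The function $\|\Pi(\cdot)\|$ is sublinear and vanishes at the centered nonincreasing vector $\bar\mu\mathbf 1-\boldsymbol\mu$. For $t\le0$ we therefore have
$$\|\Pi(\mathbf h+t\widetilde{\mathbf q})\|\le\|\Pi\mathbf h\|+|t|\,\|\Pi(-\mathbf e)\|.$$

Formula (S4) with $\boldsymbol\theta=0$ gives
$$\mathbb E\|\Pi(-\mathbf e)\|^2\lesssim\int_0^\infty\min\{\sqrt n,\psi(\ell)\}\,d\ell\lesssim\log n.$$
Also $\|\widetilde{\mathbf q}\|^2\gtrsim n$ w.h.p., because the events form a positive fraction of a Gaussian sample. With $v=|t|\,\|\widetilde{\mathbf q}\|$, it follows uniformly in $t\le0$ that
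$$\|\mathbf h\|^2-R_0(t)\le O_P(1)v-v^2+\{\|\Pi\mathbf h\|+o_P(1)v\}^2\le(1+o_P(1))\|\Pi\mathbf h\|^2+O_P(1).$$
Given $\mathcal F$, the mean of $\|\Pi\mathbf h\|^2$ is $\sum_{j\le D}1/j$ (Amelunxen et al., 2014), and its variance is at most four times this. ∎

## S4 Proofs of Theorems 3.1 and 3.3

Assume first that $\kappa\to\infty$ and $\kappa=o(n)$. Put
$$w=n\kappa^{-2/3}+\kappa\quad\text{under A1},\qquad w=\log n+\kappa\quad\text{under A2}.$$
For fixed $\alpha>0$, let $t=\alpha\kappa\sqrt{w/n}$ and $s=t/\kappa$. Then $s\to0$ and $t=o(n)$, while $u=(nt^2)^{1/3}$ tends to infinity and is $O(w)$. Under A1 we also have $t\to\infty$, $n/t=O(w)$ and $w\ge n^{3/5}$.

### Contribution of the events

We claim that
$$R_0(t)-\sum_i\Delta_ih_i^2=\frac{bnt^2}{\kappa^2}-cu-\log n+o_P(w).\tag{S9}$$
By Lemma S4, $t^2\|\mathbf e\|^2=bnt^2/\kappa^2+o_P(w)$, and $t\langle\mathbf h,\mathbf e\rangle=O_P(\sqrt w)$. In view of (S3), it remains to evaluate $\Gamma(\mathbf h+t\mathbf e)$.

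**Case 1:** $\kappa\ge\log n$, or A2 holds. Put $\tau=s$ if $\kappa\ge\log n$, and $\tau=t$ otherwise. Then $\tau\to0$, and $\boldsymbol\xi'=t\mathbf e/\tau$ is admissible w.h.p. Convexity and nonnegativity of $\Gamma$ give
$$|\Gamma(\mathbf h+t\mathbf e)-\Gamma(\mathbf h)|\le\tau\{\Gamma(\mathbf h+\boldsymbol\xi')+\Gamma(\mathbf h-\boldsymbol\xi')\}.$$
The right side is $o_P(w)$ by Lemma S5(1), and Lemma S5(2) gives (S9).

**Case 2:** $\kappa<\log n$ and A1 holds. For large $n$ we have $t\le\log n$, so $(\mathbf h+t\mathbf e)/\log n$ is admissible. Divide both the trend and the noise by $\log n$ and apply Lemma S5(1). This gives $\Gamma(\mathbf h+t\mathbf e)=O_P(n^{1/3}\log^2n)$. Since $w\ge n/\log n$, both this term and $cu+\log n$ are negligible, and (S9) follows.

### Contribution of the censored subjects

Under A1 we claim that
$$R(t)-R_0(t)=\frac{an}t+o_P(w).\tag{S10}$$
Subtract $tz$ from all responses and levels, which changes neither $R$ nor $R_0$. Thus $y_i=h_i+sW_i-sG_i$ and $\theta_i=t(\mu_i-z)$. As before, $\xi_i=y_i-\theta_i=h_i+te_i$.

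The pair $(sW_i,G_i)$ is independent of $(h_i,U_i)$, and its density at $(x,g)$ is $t^{-1}\phi(z+x/t-g/\kappa)f_G(g)$. Also $\Delta_i=\mathbf 1\{sW_i\ge sU_i\}$. For fixed $\ell,K>0$, the following limits hold in $L^2$:
$$\frac tn\sum_i(1-\Delta_i)(y_i-\ell)_+^2\to\frac{\phi(z)}3\mathbb E(Z-\ell)_+^3,\tag{S11}$$
$$\frac tn\sum_i\Delta_i(\ell-sW_i+sG_i)_+^2\to\frac{\phi(z)}3\ell^3,\tag{S12}$$
$$\frac tn\sum_i(1-\Delta_i)\mathbf 1\{U_i\le K\}(y_i-\ell)_+\to\frac{\phi(z)}2P(U_1\le K)\,\mathbb E(Z-\ell)_+^2,\tag{S13}$$
$$\frac tn\sum_i\Delta_i\big[\mathbf 1\{sW_i\le\ell\}(\ell-y_i)-\mathbf 1\{W_i<K\}(\ell-y_i)_+\big]\to\frac{\phi(z)}2\ell^2.\tag{S14}$$
To see this, let $\Xi_i=1+\ell+K+|h_i|+|G_i|+|U_i|$. For $s\le1$, each summand vanishes unless $|sW_i|\le\Xi_i$, and it is then $O(\Xi_i^2)$. The means converge by dominated convergence. Since $\mathbb E\Xi_i^5<\infty$, the variances are $O(t/n)=o(1)$.

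Let $J_\ell$ and $J_\ell^0$ be the minimal costs for all subjects and for the events alone. By Lemma S2, $R(t)-R_0(t)=2\int(J_\ell-J^0_\ell)\,d\ell$, and the integrand is nonnegative.

*Lower bound.* Suppose that an upper set contains no censored subject with $U_i\le K$. Its cost then exceeds $J^0_\ell$ by at least the sum in (S13).

Any other upper set contains all events with $W_i\ge K$. Compare its cost with that of $\{i:\Delta_i=1,\ sW_i>\ell\}$ in the events-only problem. This shows that it exceeds $J_\ell^0$ by at least the sum in (S14). Hence, for each $\ell>0$,
$$\frac{2t}n(J_\ell-J^0_\ell)\ge\phi(z)\min\{\ell^2,\ P(U_1\le K)\,\mathbb E(Z-\ell)_+^2\}-o_P(1).$$
The shortfall is bounded by the integrable deterministic function on the right, so its integral tends to zero in $L^1$. Letting $K\to\infty$ gives $R(t)-R_0(t)\ge(a-o_P(1))n/t$.

*Upper bound.* Let $\ell_0>0$ solve $\ell_0^2=\mathbb E(Z-\ell_0)_+^2$, so that
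$$a=\tfrac13\phi(z)\{\ell_0^3+\mathbb E(Z-\ell_0)_+^3\}.$$
For $\ell\ge\ell_0$, use the optimal upper set of events. This gives $J_\ell-J_\ell^0\le\sum_i(1-\Delta_i)(y_i-\ell)_+$. For $\ell<\ell_0$, use all the events together with the censored subjects that have $y_i>\ell$. By (S4),
$$J_\ell-J^0_\ell\le M_\ell+\sum_i\Delta_i(\ell-y_i)\mathbf 1\{\theta_i\le\ell\}.$$
Integrating, we obtain
$$R(t)-R_0(t)\le\sum_i(1-\Delta_i)(y_i-\ell_0)_+^2+\sum_i\Delta_i(\ell_0-\theta_i)_+^2-2\sum_i\Delta_i\xi_i(\ell_0-\theta_i)_++2\int_{-\infty}^{\ell_0}M_\ell\,d\ell.$$

By Jensen's inequality, the second sum is at most the conditional expectation, given $\mathcal F$, of the sum in (S12) at $\ell=\ell_0$. Together with (S11), this bounds the first two sums by $(a+o_P(1))n/t$.

In both cases above, the conditional variances of the $\xi_i$ are $O(\log^2n)$ w.h.p. The third sum is therefore $O_P(\sqrt{n/t}\,\log n)=o_P(w)$. The integral is $o_P(w)$, by Lemma S5(3) in Case 1 and by the bound on $\Gamma$ in Case 2. This proves (S10).

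### Proof of Theorem 3.1

Pass to a subsequence on which $\kappa/w\to\vartheta\in[0,1]$. By (S9) and (S10), for each $\alpha>0$,
$$\frac{R(\alpha\kappa\sqrt{w/n})-\sum_i\Delta_ih_i^2}{w}\to^pF(\alpha)=\frac{a(1-\vartheta)^{3/2}}\alpha+b\alpha^2-c\,\vartheta^{2/3}\alpha^{2/3}.\tag{S15}$$
The left side is convex in $\alpha\in\mathbb R$. The function $F$ is strictly decreasing near zero and tends to infinity as $\alpha\to\infty$. Lemma S3 gives
$$R^*=\sum_i\Delta_ih_i^2+w\min F+o_P(w).$$
The deterministic minimum in the theorem, divided by $w$, also converges to $\min F$. Finally, $\sum_i\Delta_ih_i^2=D+O_P(\sqrt n)$, and Lemma S1 gives $p^*=R^*+O_P(\sqrt n)$. Both errors are $o_P(w)$. ∎

### Proof of Theorem 3.3

Suppose that $\kappa\to\infty$ and $\kappa/w\to\vartheta$. By (S9), the left side of (S15) converges to
$$b\alpha^2-c\,\vartheta^{2/3}\alpha^{2/3}-(1-\vartheta),$$
whose infimum is $-c_1\vartheta-(1-\vartheta)$. Lemma S3 handles $t\ge0$, and Lemma S6 handles $t\le0$. Hence
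$$\|\mathbf h\|^2-R^*=(1+o_P(1))(\log n+c_1\kappa).\tag{S16}$$

Suppose instead that $\kappa$ is bounded. The Gumbel location family has Fisher information one, so the van Trees inequality gives $(1+\kappa^2)^{-1}\le\mathbb Ee_i^2\le1$. Take $t=\alpha\{\log n/(n\mathbb Ee_i^2)\}^{1/2}$. Then $t\to0$ and $u\asymp(\log n)^{1/3}$.

The argument of Case 1, with $\tau=t$, gives $\Gamma(\mathbf h+t\mathbf e)=(1+o_P(1))\log n$. By (S3) and the law of large numbers,
$$\{R(t)-\|\mathbf h\|^2\}/\log n\to^p\alpha^2-1.$$
Lemmas S3 and S6 again give (S16). In both situations, the second statement of Lemma S1 completes the proof. ∎

## S5 Proofs of Theorems 4.1 and 4.2

Now let $\kappa\gtrsim n$. Fix $s>0$ and take $t=s\kappa$, so that $y_i=h_i+s(V_i-G_i)$. The joint density of $(V_i,G_i)$ is
$$\kappa^{-1}\phi\{(v-g)/\kappa\}f_G(g)\le\kappa^{-1}f_G(g).\tag{S17}$$
Put $\Psi=\frac12\sum_{i\prec j}(y_i-y_j)_+^2$ and $\chi(v)=\frac12\mathbb E(\sqrt2Z+s\zeta-sv)_+^2$. The difference of two independent Gumbel variables has the law of $\zeta$, and $\chi(v)$ decays exponentially as $v\to\infty$.

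Divide the $V$-axis into blocks $[kK,(k+1)K)$ of fixed length $K$. Let $R_k$ be the isotonic residual sum of squares of the events in block $k$. We bound two parts of $\Psi$ by integrating over the gap $v=V_j-V_i$ and using (S17).

* If $i$ is censored, then $i\prec j$ requires $W_i<U_i\le W_j$. Given $U_i$ and the gap, this confines $V_i$ to an interval of length $v$. Such pairs contribute at most $n^2\kappa^{-2}\int_0^\infty v\chi(v)\,dv$ in expectation.
* Given $G_i$, the interval $[V_i,V_i+v]$ contains a multiple of $K$ with probability at most $2v/K$, once $\kappa\ge K$. Pairs of events in different blocks therefore contribute $O\{n^2/(\kappa K)\}$ in expectation.

By (S2), for large $n$ and with a constant independent of $K$,
$$\sum_kR_k\le R(s\kappa)\le\Psi,\qquad\mathbb E\Big[R(s\kappa)-\sum_kR_k\Big]\lesssim\frac{n^2}{\kappa K}.\tag{S18}$$

### Proof of Theorem 4.1

Fitting $sV_i$ bounds $R_k$ by the sum of $(h_i-sG_i)^2$ over block $k$. By (S17), this sum has a bounded second moment, both for a fixed block and for the block containing a given subject. The Efron–Stein inequality gives $\operatorname{var}(\sum_kR_k)=O(n)$.

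Suppose that $kK/\kappa\to x\ne z$. The marked events in block $k$, translated to $[0,K)$, converge in total variation to the marked Poisson process of Section 4.1 with rate $\phi(x)\mathbf 1\{x>z\}/\gamma$. The second moment bound gives convergence of $\mathbb ER_k$.

The blocks with $|kK|>A\kappa$ contribute at most $n\mathbb E[(h_i-sG_i)^2;|V_i|>A\kappa-K]$ in expectation. This is an arbitrarily small multiple of $n$ for large $A$. Therefore
$$\frac1n\sum_kR_k\to^p\frac\gamma K\int_z^\infty Q_K\{\phi(x)/\gamma,s\}\,dx.$$
Letting $K\to\infty$ and using (S18) and dominated convergence, we get
$$R(s\kappa)/n\to^pF(s)=\gamma\int_z^\infty r\{\phi(x)/\gamma,s\}\,dx.$$

We have $r\ge Q_1$, and configurations with exactly two points show that $F(s)\gtrsim s^2$. Lemma S3 gives $\inf_{t\ge0}R(t)/n\to^pH(\gamma)$. Also $F(s)\le\rho(1+s^2\mathbb EG_1^2)$, so $H(\gamma)\le\rho$. By Lemma S6, negative $t$ cannot give a smaller limit. Lemma S1 completes the proof. ∎

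### Proof of Theorem 4.2

By (S17) and dominated convergence,
$$\frac\kappa{n^2}\mathbb E\Psi\to F(s)=\Big(\int_z^\infty\phi^2\Big)\int_0^\infty\chi(v)\,dv=\Big(\int_z^\infty\phi^2\Big)\frac{\mathbb E|\sqrt2Z+s\zeta|^3}{12s}.$$
If $n^2=O(\kappa)$, then $R^*\le\Psi=O_P(1)$, and Lemma S1 gives $p^*=O_P(1)$.

Suppose that $n\ll\kappa\ll n^2$. By (S17), each summand of $\Psi$ has second moment $O(\kappa^{-1})$. Its conditional mean given either subject has second moment $O(\kappa^{-2})$. Thus
$$\operatorname{var}\Psi\lesssim n^2/\kappa+n^3/\kappa^2=o(n^4/\kappa^2).$$

In a block with exactly two events, $R_k$ equals the corresponding summand of $\Psi$. Pairs that share their block with a third event contribute $O(n^3K/\kappa^2)$ to $\mathbb E\Psi$. Combining this with the two bounds preceding (S18) gives
$$0\le\frac\kappa{n^2}\mathbb E\{\Psi-R(s\kappa)\}\lesssim\frac1K+\frac{nK}\kappa.$$
Hence $\kappa R(s\kappa)/n^2\to^pF(s)$. The convex function $F$ tends to infinity at both ends of $(0,\infty)$, so Lemmas S3 and S1 give the result. ∎

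## S6 Proofs of the corollaries

### Proof of Corollary 4.3

By rescaling the Poisson process, $\gamma r(\nu/\gamma,s)$ is the limiting expected residual sum of squares per unit length for the responses $h_i+s(\gamma V_i-G_i)$, with points of rate $\nu$. Increasing $\gamma$ adds a nondecreasing vector to these responses. This cannot increase their distance to the monotone cone, so $H$ is nonincreasing.

Let $\gamma_j\to0$. By Theorem 4.1, we can choose an increasing sequence $n_j$ such that $\kappa=\gamma_jn_j\ge n_j^{4/5}$ and, with probability at least $1-1/j$,
$$|p^*/n_j-H(\gamma_j)|+|D/n_j-\rho|\le\gamma_j^2.$$
Along this sequence, Theorem 3.1 (where $\vartheta=1$ in (S15)) or Theorem 3.3 gives $(D-p^*)/\kappa\to^pc_1$. Hence $\{\rho-H(\gamma_j)\}/\gamma_j\to c_1$.

For $\gamma_j\to\infty$, choose $n_j\ge\gamma_j^2$ and use the tolerance $\gamma_j^{-2}$. Theorem 4.2 then gives $\gamma_jH(\gamma_j)\to c_2$. For $\gamma_j\to\gamma\in(0,\infty)$, the tolerance $1/j$ and Theorem 4.1 give $H(\gamma_j)\to H(\gamma)$. Monotonicity and the two end behaviors imply $0<H<\rho$. ∎

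### Proof of Corollary 3.2

Parts (1) and (2) follow by minimizing the function $F$ in (S15) at $\vartheta=0$ and $\vartheta=1$. The minima are $c_0$ and $-c_1$.

For (3), suppose that $\kappa/n^{3/5}\to\gamma\in(0,\infty)$. Substituting $t=xn^{2/5}$ in Theorem 3.1 gives
$$\frac{p^*-D}{n^{3/5}}\to^p\min_{x>0}\Big\{\frac ax+\frac{bx^2}{\gamma^2}-cx^{2/3}\Big\}.$$
This minimum has the same sign as
$$\frac b{\gamma^2}-\max_{x>0}(cx^{-4/3}-ax^{-3})=\frac b{\gamma^2}-\frac{5c}9\Big(\frac{4c}{9a}\Big)^{4/5}=\frac b{\gamma^2}-\frac b{\gamma_0^2}.$$
Subsequences with $\kappa/n^{3/5}\to0$ are covered by (1). Those with $\kappa/n^{3/5}\to\infty$ are covered by (2), Theorems 4.1 and 4.2, and the inequality $H<\rho$.

For the last statement, let $\kappa_j\to\infty$. Choose an increasing sequence $n_j\ge\kappa_j^2$ such that $|R^*/n_j-h(\kappa_j)|\le1/\kappa_j$ with probability at least $1-1/j$. Since
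$$P(\Delta_i=1)=P\{q_i\ge z+(U_i-G_i)/\kappa\}=\rho+O(1/\kappa),$$
we have $D/n_j=\rho+O_P(1/\kappa_j)$. Part (1) and Lemma S1 now give $\kappa_j^{2/3}\{h(\kappa_j)-\rho\}\to c_0$. ∎
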